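# The Cost of Beating Greedy in Budgeted Edge Data Caching: A Trade-off Tight up to log\* under Gap-ETH

Claude

*Autonomous unpublished manuscript*

***Abstract*—In budgeted edge data caching (BEDC), an app vendor places $B$ replicas in an edge server network to maximize its users' latency reduction. Greedy placement achieves ratio $1-1/e$. Enumerating $\alpha$ servers first adds $\alpha/(eB)$ to the ratio and $\alpha$ to the exponent of the running time. In this paper, we prove under the Gap Exponential Time Hypothesis (Gap-ETH) that, on general networks, this exchange rate is optimal up to an iterated logarithm. Ratio $1-1/e+\varepsilon$ requires exponent $\Omega(\varepsilon B/\log^*(1/\varepsilon))$ for every $B$ and $\varepsilon$, while exponent $e\varepsilon B+3$ suffices. The same bounds hold for maximum coverage, and the lower bound extends to metric k-median and k-means. The main tool is a new family of affine spaces of invertible binary matrices, which lets many players elect exactly one winner while a few players learn little about who wins.**

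***Keywords*—edge data caching, maximum coverage, k-median, partial enumeration, hardness of approximation**

## I. Introduction

An app vendor that rents storage on edge servers can rarely afford to cache its data on all of them. Xia et al. [1] formulated the choice of $B$ servers as the BEDC problem, a maximization form of k-median. Their algorithm, $\alpha$-BEDC, examines all sets of $\alpha$ servers and completes the best ones greedily. Raising $\alpha$ is meant to move the vendor from a fast approximation towards the optimum. **How much caching benefit can additional running time buy, under any algorithm?**

The two extremes are understood. Beating $1-1/e$ by a constant is $\mathcal{NP}$-hard [5], and under Gap-ETH it is impossible with exponent $o(B)$ [7]. These statements do not say how the exponent depends on the improvement $\varepsilon$. They allow, for example, an algorithm with exponent $\varepsilon^2B$. Nemhauser and Wolsey [4] settled the question for black-box submodular functions, but a vendor can inspect its whole network.

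The obstacle to a sharp bound is that guessing one server of an optimal strategy may reveal much about the others. Our hard instances therefore let $T$ players elect, without communication, the one who serves a given user. In a knockout tournament, one player's data has *leak* $\Theta(\log T)$, in the sense of Section IV, and the lower bound would lose this factor. We construct elections in which this leak is at most 11 and larger coalitions are also controlled.

The main contributions are as follows:

- We construct these low-leak elections (Lemmas 4 and 5).
- We prove under Gap-ETH that exponent $\alpha$ buys an improvement of at most $O((\alpha/B)\log^*(B/\alpha))$ over $1-1/e$ on general networks. Classical partial enumeration matches this up to the $\log^*$ factor.
- We obtain the corresponding lower bounds for maximum coverage, k-median and k-means.

Section II formulates the problem and states the main theorem. Section III gives the upper bound. Section IV builds the hard instances and Section V analyzes them. Section VI reviews related work and Section VII concludes.

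## II. Problem Formulation

### A. Problem Statement

We use the model of [1]. A graph connects $N$ edge servers, and each of $K$ users is covered by some of them. Let $d(u,v)$ be the number of hops from server $v$ to the nearest server covering user $u$. Given a threshold $\mathcal D_T$, BEDC asks for a set $S$ of at most $B$ servers maximizing

$$\mathcal Z(S)=\sum_u\max_{v\in S}\max\{\mathcal D_T-d(u,v),0\}.$$

An algorithm has *exponent $\alpha$ at budget $B$* if it takes time $O((N+K)^\alpha)$ on instances with that budget. The hidden constant may depend on $B$. For maximum coverage, $N+K$ counts sets and elements. Algorithms are deterministic. We write $\log^*x$ for the iterated logarithm, taken to be at least 1.

### B. Problem Hardness

We use Gap-ETH [9], [10] in the form stated in [8].

**Gap-ETH.** There are constants $\delta,\gamma\in(0,1)$ and $\Delta$ with the following property. Given a 3-CNF formula with $m$ clauses, each variable occurring in at most $\Delta$ of them, no $O(2^{\delta m})$-time algorithm distinguishes satisfiable formulas from *far* ones, in which every assignment violates more than $\gamma m$ clauses.

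**Theorem 1.** *Assume Gap-ETH. There is a constant $C$ such that, for every integer $B$ and every real $\alpha\in[1,B]$, no algorithm with exponent $\alpha$ at budget $B$ approximates BEDC within*

$$1-\frac1e+C\,\frac{\alpha}{B}\log^*\frac B\alpha .$$

*This holds even if $\mathcal D_T=2$ and each user is covered by one server. It also holds for maximum coverage with $B$ sets, even if some $B$ sets cover all elements.*

The proof occupies Sections IV and V.

## III. Strategy Formulation

The upper bound comes from completing *every* set of $\alpha$ servers greedily and keeping the best result. Its analysis is classical [2]–[4].

**Theorem 2.** *For integers $1\le\alpha\le B$, this algorithm has exponent $\alpha+2$ and ratio at least $1-1/e+\alpha/(eB)$.*

*Proof:* The function $\mathcal Z$ is monotone and submodular. Hence some $\alpha$ servers of an optimal strategy have benefit at least $(\alpha/B)\mathrm{OPT}$. Starting from them, each of the $B-\alpha$ greedy steps closes at least a $1/(B-\alpha)$ fraction of the gap to $\mathrm{OPT}$. The final gap is at most $(1-\alpha/B)\mathrm{OPT}/e$. Once distances are computed, the time is $O(BKN^{\alpha+1})$. ■

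**Corollary 3.** *For $0<\varepsilon<1/e$, ratio $1-1/e+\varepsilon$ is achievable with exponent $e\varepsilon B+3$. Under Gap-ETH, every exponent $\alpha\ge1$ achieving it is $\Omega(\varepsilon B/\log^*(1/\varepsilon))$.*

*Proof:* Apply Theorem 2 with $\lceil e\varepsilon B\rceil$ enumerated servers. For the lower bound, assume $x=\alpha/B\le1$. Theorem 1 gives $\varepsilon<Cx\log^*(1/x)=O(\sqrt x)$. Thus $\log^*(1/x)=O(\log^*(1/\varepsilon))$, and the claim follows. ■

## IV. Hard Instance Formulation

### A. Low-Leak Elections

Call the $T=2^n$ vectors of $\mathbb F_2^n$ *positions*. An *election* is an affine space $F_0+\mathcal C$ of maps $\mathbb F_2^n\to\mathbb F_2^n$, each having exactly one zero, such that the linear space $\mathcal C$ contains the constant maps. The *leak* of a set $J$ of positions about position $a$ is

$$\lambda(a,J)=\frac{T}{|\{\kappa(a):\kappa\in\mathcal C,\ \kappa=0\text{ on }J\}|}.$$

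It is 1 when the values of a random map on $J$ say nothing about its value at $a$, and $T$ when they determine it.

**Lemma 4.** *For every $n\ge0$ there is an election with the following property. Fix $a$, and let $\varphi_n(j)$ be the expected leak of $j$ independent uniform positions about $a$. Then $\varphi_n(1)\le11$, and $\varphi_n(j)\le(n+1)^{4j}$ for $j\ge2$.*

*Proof:* We define affine spaces $\mathcal M_n$ of $n\times n$ matrices, starting from the empty matrix. For odd $n$ and for $n=2h+2$, respectively, $\mathcal M_n$ consists of all matrices

$$\begin{pmatrix}1&0\\x&A'\end{pmatrix},\qquad
\begin{pmatrix}\Theta+D_0&X^{\top}&Y^{\top}\\X&0&A\\Y&A^{\top}&D\end{pmatrix},\quad\text{where }\Theta=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

Here $A'\in\mathcal M_{n-1}$ and $A\in\mathcal M_h$. The blocks $x,X,Y$ are arbitrary, and $D_0,D$ are alternating, that is, symmetric with zero diagonal.

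These matrices are invertible by induction. In the even case, suppose $Me=0$ with $e=(z,u,v)\in\mathbb F_2^2\times\mathbb F_2^h\times\mathbb F_2^h$. Then $0=e^\top Me=z_1^2+z_1z_2+z_2^2$, so $z=0$. Next $Av=0$ gives $v=0$, and $A^\top u=0$ gives $u=0$. Hence the maps $a\mapsto Ma+y$, with $M\in\mathcal M_n$ and $y$ arbitrary, form an election.

Let $\mathcal L_n$ be the linear space parallel to $\mathcal M_n$, and put $t=j-1$. Subtracting the first sampled position from all positions shows that, for independent uniform $e,e_1,\dots,e_t$,

$$\varphi_n(j)=\mathbb E\,\frac{2^n}{|\{Le:L\in\mathcal L_n,\ Le_1=\dots=Le_t=0\}|}.\tag{1}$$

Also, every linear space $\mathcal A$ of square matrices satisfies

$$\sum_v\frac1{|\mathcal Av|}=\mathbb E_{A\in\mathcal A}|\ker A|=\sum_u\frac1{|\mathcal A^\top u|}.\tag{2}$$

*One position.* Put $\theta_n=\sum_{e\ne0}1/|\mathcal L_ne|=\varphi_n(1)-1$. For odd $n$ we have $\theta_n=1+\theta_{n-1}$. For $n=2h+2$, there are three kinds of nonzero vectors:

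- If $z\ne0$, varying $D_0,X,Y$ gives $|\mathcal L_ne|\ge2^{n-1}$. These vectors contribute at most $3/2$.
- If $z=0$ and $v\ne0$, varying $Y,A,D$ gives $|\mathcal L_ne|\ge4\,|\mathcal L_hv|\,2^{h-1}$. These contribute at most $\theta_h/2$.
- If $z=v=0$, then $|\mathcal L_ne|=4|\mathcal L_h^\top u|$. By (2), these contribute $\theta_h/4$.

Thus $\theta_n\le\frac32+\frac34\theta_h$. By induction, $\theta_n\le9$ for even $n$ and $\theta_n\le10$ for odd $n$.

*Several positions.* For odd $n$, taking $x=0$ gives $\varphi_n(j)\le2\varphi_{n-1}(j)$. For $n=2h+2$, use only $D_0=X=Y=0$, so that $Le=(0,Av,A^\top u+Dv)$. Write $e_i=(z_i,u_i,v_i)$ and $\mathcal A=\{A\in\mathcal L_h:Av_i=0\text{ for all }i\}$.

We need two facts, both seen by extending to a basis. First, if $v\notin\mathrm{span}(v_i)$, then $Dv$ takes at least $2^{h-t-1}$ values over alternating $D$ with all $Dv_i=0$. Second, if the $v_i$ are independent and $A\in\mathcal A$, some alternating $D$ satisfies $Dv_i=A^\top u_i$ for all $i$. Indeed, these prescribed values are orthogonal to all the $v_i$.

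The contributions to (1) are as follows:

- The $v_i$ are independent and $v$ is outside their span. The denominator is at least $|\mathcal Av|2^{h-t-1}$, so this case contributes at most $2^{t+3}\varphi_h(j)$.
- The $v_i$ are independent and $v$ is in their span, which has conditional probability $2^{t-h}$. Subtracting a combination of the $e_i$ makes $v=0$ and leaves $u$ uniform. The denominator is at least $|\mathcal A^\top u|$. By (2), this contributes at most $2^{t+2}\varphi_h(j)$.
- The $v_i$ are dependent, which has probability at most $2^{t-h}$, and $v$ is outside their span. Taking $A=0$ bounds the contribution by $2^{2t+3}$.
- The $v_i$ are dependent and $v$ is in their span. This has probability at most $2^{2t-2h}$ and contributes at most $2^{2t+2}$.

The total is at most $6\cdot4^j\varphi_h(j)$. So for $n\in\{2h+2,2h+3\}$ and $j\ge2$ we have $\varphi_n(j)\le16^j\varphi_h(j)$. Since $h+1\le(n+1)/2$, induction completes the proof. ■

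The base $(n+1)^4$ still grows with $n$. We remove most of this growth by stacking elections, so that few sampled positions reach the large ones.

For $n\ge1$, split a position into digits of lengths $n_1,\dots,n_s$, where

$$\Gamma_1=1,\qquad n_l=\lfloor\Gamma_l^{1/8}\rfloor,\qquad\Gamma_{l+1}=2^{n_l}\Gamma_l,$$

and the last digit is shortened to fit. Then $s=s(T)=O(\log^*T)$. A *level-$l$ block* consists of the $T/\Gamma_l$ positions with given first $l-1$ digits. Each level-$l$ block runs its own copy of Lemma 4 on digit $l$, which supplies the $l$-th part of $F(a)$. This *layered election* has exactly one zero, determined digit by digit.

**Lemma 5.** *In the layered election, let $I$ be the level-$l$ block containing $a$, and let $\bar I$ be its complement. If $J$ is a uniform $j$-subset of $I\setminus\{a\}$, then*

$$\mathbb E\,\lambda(a,J\cup\bar I)\le\Gamma_l\,(50s\sqrt{\Gamma_l})^j .$$

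*Proof:* For $j=0$, parts $l,\dots,s$ of $\kappa(a)$ are free, so the leak is at most $\Gamma_l$. For $j\ge1$, first draw the $j$ positions independently from $I$. Let $g$ be the deepest level at which the block of $a$ contains a drawn position. All deeper parts are free. The leak is therefore at most $\Gamma_g$ times the leak in that block's own election. Summing over $g$ and over the number $i$ of draws in the block bounds the expectation by

$$\sum_{g\ge l}\Gamma_g\sum_{i\ge1}\binom ji\Big(\frac{\Gamma_l}{\Gamma_g}\Big)^i\varphi_{n_g}(i)\le s\Gamma_l\sum_{i\ge1}\binom ji(16\sqrt{\Gamma_l})^i\le s\Gamma_l(17\sqrt{\Gamma_l})^j .$$

Here we used $\varphi_{n_g}(1)\le11$, and $\varphi_{n_g}(i)\le(16\sqrt{\Gamma_g})^i$ for $i\ge2$. The draws are distinct and avoid $a$ with probability at least $j!/(j+1)^j\ge e^{-j}$. Conditioning on this event proves the lemma. ■

### B. The Reduction

Fix $B$ and $\alpha$, and put $q=\lceil72\alpha/\delta\rceil$. Let $c_1\le1$ be the constant of Lemma 8 below, which depends only on $\delta$ and $\gamma$. Let $T\ge2$ be the largest power of two with

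$$50\,s(T)\,T\le c_1B/q.\tag{3}$$

If none exists, then $B/\alpha=O(1)$ and Theorem 1 is trivial for large $C$. Otherwise $T\le B/2$, and maximality gives

$$1/T=O\big((\alpha/B)\log^*(B/\alpha)\big).\tag{4}$$

Take a Gap-ETH formula with $m$ clauses, where $m$ is large in terms of $B$ and $q$. There are $B$ *players*. Write $R\sim\mu_p$ for a set containing each player independently with probability $p$.

*1) Tickets:* Let $\Omega=[q]^B$. Each $\omega\in\Omega$ names the set of players $\omega^{-1}(1)$, which has law $\mu_{1/q}$ for uniform $\omega$. Choose for each variable a *home* clause containing it. An *occurrence* is a variable together with a non-home clause containing it. There are at most $3m$ occurrences. Give each clause a *ticket* in $\Omega^2$ so that:

- (T1) Each ticket goes to between $m/(2|\Omega|^2)$ and $2m/|\Omega|^2$ clauses.
- (T2) For each ordered pair of tickets, at most $4m/|\Omega|^4$ occurrences have that pair on their clause and home clause.

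For 4-wise independent, nearly uniform tickets, all these counts have variance $O(\Delta m)$. By Chebyshev's inequality, searching a polynomial-size sample space finds a suitable assignment.

A player *holds* a clause, and its variables, if either half of the ticket names that player. By (T1), it holds at most $\ell=\lceil12m/q\rceil$ variables. Let $\mathcal V(P)$ be the set of variables held by every player in $P$. This set shrinks as $P$ grows.

*2) Colors:* A *line* consists of all clauses with a given first half, or all clauses with a given second half. A *word* on a line lists three bits per clause, so every assignment to the line's variables gives a word.

Color the words greedily so that distinct words of the same color differ in at least a $4\rho$ fraction of the clauses. The number of colors is at most the volume of a Hamming ball. For a small constant $\rho=\rho(\delta)>0$, there are therefore at most $2^{\delta m/3}$ ways to prescribe a color for every line. We build one instance for each prescription.

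*3) Sets:* A *label* of a player assigns values to its variables, satisfies its clauses, and has the prescribed color on every line whose defining half names that player. An *item* $i$ consists of an owner $o(i)$ and one of that player's labels. The instance has one set per item.

*4) Elements:* Let $F_0+\mathcal C$ be the layered election on $T$ positions. An element consists of:

- an injection $\sigma$ from positions to players;
- a hash function from $\ell$ bits to $4B$ bits, from a universal family of size $2^\ell$;
- a table with one bit for each pair of $\kappa\in\mathcal C$ and hash value.

Suppose $o(i)=\sigma(a)$. For each $\kappa$ with $\kappa(a)\ne0$, restrict the label of $i$ to $\mathcal V(\sigma(\mathrm{supp}\,\kappa))$ and hash it. Let $\mathrm{coin}_i(\kappa)$ be the table entry for $\kappa$ and this hash value. The *share* of $i$ is

$$F_i=F_0(a)+\sum_{\kappa:\,\kappa(a)\ne0}\mathrm{coin}_i(\kappa)\,\kappa(a).$$

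Item $i$ covers the element exactly when its owner has a position and $F_i=0$. For fixed $B$, there are $O(2^\ell)$ sets and elements.

**Lemma 6.** *(a) If the formula is satisfiable, then in some instance $B$ sets cover all elements. (b) In every instance, two distinct items with the same owner $x$ disagree on $\mathcal V(R\cup\{x\})$ with probability at least $\rho$ over $R\sim\mu_{1/q}$.*

*Proof:* (a) Prescribe the colors of a satisfying assignment and give each player its restriction. All players then use the same coin for each $\kappa$. Their shares form a map in $F_0+\mathcal C$, which has a zero.

(b) The two labels differ on some line whose defining half names $x$. Hence they differ on at least a $4\rho$ fraction of its clauses. By (T1), the other halves of these clauses make up at least a $\rho$ fraction of $\Omega$. ■

## V. Theoretical Evaluation

Assume that the formula is far. Fix any of the instances and any collection of at most $B$ distinct items. We show that they leave at least a $1/e-O(1/T)$ fraction of the elements uncovered. Constants in this analysis depend only on $\delta$ and $\gamma$.

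Set aside the items of players who own more than $4T$ chosen items, and let their number be $fB$. From now on, "item" means a remaining chosen item. If player $x$ owns $w_x$ items, put

$$Q=\max\Big\{1,\ \frac1B\sum_xw_x^2\Big\}.$$

### A. Ordering the Items

Put $\tau=\gamma/8$.

**Lemma 7.** *Let $p\le1/q$. Suppose a rule assigns to some sets $R$ of players an item $b(R)$ owned by a member of $R$, and is undefined with probability at most $\gamma/12$ under $\mu_p$. Let $R,R'\sim\mu_p$ and $S\sim\mu_{1/q}$ be independent. With probability at least $\tau$, both $b(R)$ and $b(R')$ are defined and they disagree on $\mathcal V(R\cup R'\cup S)$.*

*Proof:* Call this probability $\pi$. For each clause $c$, form $R_c$ by keeping each player of its first half independently with probability $pq$. Let $S_c$ be the players of its second half. Give each variable its value in $b(R_{c'})$, where $c'$ is its home, or 0 if that item is undefined.

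When defined, $b(R_c)$ satisfies $c$. A variable of $c$ with home $c'$ belongs to $\mathcal V(R_c\cup R_{c'}\cup S_c)$. So $c$ is violated only if a relevant item is undefined, or if $b(R_c)$ and some such $b(R_{c'})$ disagree on this set. By (T1) and (T2), the expected violated fraction is at most $2\gamma/12+4(\gamma/12+\pi)$. It exceeds $\gamma$, so $\pi\ge\tau$. ■

An item $j\ne i$ is a *partner of $i$ in $R$* if $o(j)\in R\cup\{o(i)\}$ and the two items agree on $\mathcal V(R\cup\{o(i)\})$. The partner is *internal* if $o(j)=o(i)$, and *external* otherwise. Enlarging $R$ preserves partners.

**Lemma 8.** *There is a constant $c_1\in(0,1]$ with the following property. Let $U$ be a nonempty set of items, $H=2QB/|U|$ and $p=c_1/(q\ln(1+H))$. Then some $i\in U$ has no partner from $U$ in $R\sim\mu_p$ with probability at least $1/2$.*

*Proof:* We use one potential twice. For a graph on a vertex set $X$, let $k(v)$ be the size of the component of $v$, and put

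$$\Psi=\sum_{v\in X}\ln\frac{k(v)}{k(v)+H}\in[-|X|\ln(1+H),\,0].$$

Add a matching with at most $H$ edges, and call an edge *new* if its ends were in different components. We claim that $\Psi$ grows by at least a quarter of the number of new edges. Charge each new edge to its smaller component. A charged component of size $k$ receives at most $\min\{k,H\}$ charges. It at least doubles, so its vertices gain at least $kH/(2k+2H)\ge\min\{k,H\}/4$, as claimed.

Put $r=\lceil48\ln(1+H)/(\rho\tau)\rceil$ and $p_1=1/(2rq)$. Let $W=R\cup R'$ for independent $R,R'\sim\mu_{p_1}$. Let $U_0$ consist of the $i\in U$ with $w_{o(i)}\le H$. Since $\sum_iw_{o(i)}\le QB$, we have $|U_0|\ge|U|/2$. All partners below are taken from $U$.

*Internal partners.* Let $X$ be the items of $U_0$ owned by one player $x$. Agreement on $\mathcal V(W\cup\{x\})$ partitions $X$. Choose a maximum matching inside the classes. Its size is at least a third of the number of items with an internal partner.

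Add these matchings for $r$ independent copies of $W$ in turn. The union of the copies is stochastically dominated by $\mu_{1/q}$. By Lemma 6(b), each edge is new with probability at least $\rho$. The potential bound then shows that the expected fraction of $X$ with an internal partner in $W$ is at most

$$\frac{12\ln(1+H)}{\rho r}\le\frac\tau4.$$

By Markov's inequality, there is $U_1\subseteq U_0$ with $|U_1|\ge|U|/4$ in which each item has an internal partner in $W$ with probability at most $\tau/2$.

*External partners.* Choose an integer $C_1$ with $(3/4)^{C_1}\le\gamma/12$, and choose $c_1$ so that $C_1p\le p_1$. Suppose the lemma fails. Then each $i\in U_1$ has an external partner with probability at least $1/4$ under $\mu_p$. Taking $C_1$ independent samples, this probability is at least $1-\gamma/12$ under $\mu_{p_1}$. Let $b_i(R)$ be its first external partner in a fixed order. Lemma 7 applies to each rule $b_i$.

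Given $R,R'$, let $X$ now be the items of $U$ owned by players in $W$. For each player $x$, form a set of edges $E_x$. It contains $\{b_i(R),b_i(R')\}$ for each $i\in U_1$ owned by $x$ such that both ends are defined and distinct and $i$ has no internal partner in $W$. This is a matching with at most $H$ edges, because a shared end would make two such items internal partners.

Let $\Psi(S)$ be the potential of $\bigcup_{x\in S}E_x$. Items connected in this graph agree on $\mathcal V(W\cup S)$. For $S\sim\mu_t$ with $t\le1/q$, Lemma 7 therefore shows that each $i\in U_1$ supplies a new edge with probability at least $\tau-\tau/2$. Differentiating the product measure gives

$$\frac{d}{dt}\mathbb E\Psi(S)\ge\sum_x\mathbb E[\Psi(S\cup\{x\})-\Psi(S)]\ge\frac{\tau|U|}{32}.$$

Integrate over $[0,1/q]$ and use $\mathbb E|X|\le2p_1|U|$. We obtain $\tau/32\le\ln(1+H)/r\le\tau/48$, a contradiction. ■

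Repeatedly remove the item given by Lemma 8, and number the items $1,2,\dots$ in reverse order of removal. With $H_i=2QB/i$, we obtain

$$\Pr_{R\sim\mu_{p_i}}[\,i\text{ has no earlier partner in }R\,]\ge\frac12,\qquad p_i=\frac{c_1}{q\ln(1+H_i)}.\tag{5}$$

### B. Two Probabilistic Bounds

The first bound is a form of Talagrand's one-sided concentration inequality [11].

**Lemma 9.** *Let $\mathcal D$ be a nonempty family of subsets of a finite set, closed under taking subsets. Let $\mathrm{dist}(R)$ be the least number of deletions that puts $R$ in $\mathcal D$. If $\beta\ge1$ and $\beta p'\le p<1$, then $\mathbb E_{R\sim\mu_{p'}}\beta^{\mathrm{dist}(R)}\le1/\mu_p(\mathcal D)$.*

*Proof:* Induct on the ground set. Let $a$ and $\xi a$, with $0\le\xi\le1$, be the $\mu_p$-measures of the sections of $\mathcal D$ without and with the last point. If that point is present, we may keep it or delete it. Since $\min\{1/\xi,\beta\}-1\le\beta(1-\xi)$, the expectation is at most

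$$\frac{1-p'+p'\min\{1/\xi,\beta\}}a\le\frac{1+p(1-\xi)}a\le\frac1{a(1-p(1-\xi))}=\frac1{\mu_p(\mathcal D)}.\qquad■$$

**Lemma 10.** *Let $F_1,\dots,F_r$ be surjective affine maps from a finite $\mathbb F_2$-vector space to $\mathbb F_2^n$, evaluated at a uniform point. Let $\mathcal S_i$ be the span of the linear parts of the coordinates of $F_1,\dots,F_i$. Let $D_i$ count the $y\in\mathbb F_2^n$ for which the linear part of $\langle y,F_i\rangle$ lies in $\mathcal S_{i-1}$. Then, with $T=2^n$,*

$$\Pr[F_i\ne0\text{ for all }i]\ge e^{-r/T}-\frac2{T^2}\sum_iD_i .$$

*Proof:* The indicator of $F_i=0$ is $X_i=T^{-1}\sum_y(-1)^{\langle y,F_i\rangle}$. Let $\mathbb E_i$ denote expectation given $F_1,\dots,F_i$. It keeps the terms whose linear part is in $\mathcal S_i$ and removes the rest. Thus $\pi_i=\mathbb E_{i-1}X_i$ has $D_i$ orthogonal terms, with $\mathbb E\pi_i=1/T$ and $\mathbb E\pi_i^2=D_i/T^2$.

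Put $\Lambda_i=\sum_{j>i}\mathbb E_iX_j$, $\bar\Lambda_i=\mathbb E_{i-1}\Lambda_i\ge0$ and $\eta_i=\max|\Lambda_i-\bar\Lambda_i|$. Each difference $\Lambda_i-\bar\Lambda_i$ consists of terms of the $\pi_j$, and each such term occurs for at most one $i$. Hence $\sum_i\eta_i\le\sum_jD_j/T$.

The tangent bound for $e^{-x}$ at $\bar\Lambda_i$, together with $\Lambda_{i-1}=\bar\Lambda_i+\pi_i$, gives

$$\mathbb E_{i-1}[(1-X_i)e^{-\Lambda_i}]\ge e^{-\bar\Lambda_i}(1-\pi_i-\pi_i\eta_i)\ge e^{-\Lambda_{i-1}}-\pi_i^2/2-\pi_i\eta_i .$$

Multiply by $\prod_{j<i}(1-X_j)\in\{0,1\}$, take expectations and telescope. Since $\Lambda_0=r/T$ and $\Lambda_r=0$, the claim follows. ■

### C. Bounding the Benefit

**Lemma 11.** *If the formula is far, any $B$ sets leave at least a $1/e-O(1/T)$ fraction of the elements uncovered.*

*Proof:* Choose a uniform element. At most $fB/(4T)$ players own set-aside items, so one of them has a position with probability at most $f/4$. The probability that two distinct restrictions of chosen labels to some $\mathcal V(P)$ have equal hashes is at most $2^BB^2/2^{4B}\le1/B$. At a cost of $f/4+1/B$, we may therefore ignore the set-aside items and use independent coins for distinct pairs of $\kappa$ and restriction.

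Given $\sigma$, the shares are affine in the coins. They are surjective because $\mathcal C$ contains the constants. Apply Lemma 10, in the order (5), to the $r_\sigma$ items whose owners have positions.

*The error term.* Condition on $\sigma(a)=o(i)$. We claim that $\mathbb ED_i=O(\sqrt{H_i})$. Let $l$ be the first level with $\Gamma_l\ge\ln^2(1+H_i)$. The recurrence for $\Gamma_l$ gives $\Gamma_l=O(\sqrt{H_i})$. If there is no such level, it gives $T=O(\sqrt{H_i})$, and $D_i\le T$ proves the claim.

Otherwise, let $I$ be the level-$l$ block containing $a$, and put $R=\sigma(I\setminus\{a\})$. Delete from $R$ a smallest set of players, chosen as a function of $R$, so that $i$ has no earlier partner. Let $J$ be their positions.

Suppose $\kappa$ vanishes on $J\cup\bar I$ and $\kappa(a)\ne0$. Then no earlier item uses the coin that $i$ uses for $\kappa$. Every $y$ counted by $D_i$ is therefore orthogonal to $\kappa(a)$, and so $D_i\le\lambda(a,J\cup\bar I)$. Given $R$, the set $J$ is uniform among the subsets of $I\setminus\{a\}$ of its size. Lemma 5 gives

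$$\mathbb ED_i\le\Gamma_l\,\mathbb E\beta^{|J|},\qquad\beta=50s\sqrt{\Gamma_l}.$$

Put $p'=|I|/B$. By (3) and the choice of $l$, we have $\beta p'\le p_i$. A $\mu_{p'}$-sample of the other $B-1$ players has at least $|I|-1$ members with probability at least $1/2$, because its mean size is at least that integer. The number of deletions is monotone in the sample. Thus Lemma 9 and (5) give $\mathbb E\beta^{|J|}\le4$, which proves the claim.

Each owner has a position with probability $T/B$. The expected error is therefore

$$\frac2{T^2}\cdot\frac TB\sum_{i\le B}O\big(\sqrt{QB/i}\big)=O(\sqrt Q/T).$$

*The main term.* Put $\nu=\mathbb Er_\sigma/T\le1-f$ and $Y=r_\sigma/T-\nu$. Put $v=(\sum_xw_x^2/B-\nu^2)/T$, so that $(Q-1)/T\le v\le4$. Since $T\le B/2$, we have $v/2\le\mathbb EY^2\le v$.

A convex function of a sample sum has no larger expectation without replacement than with replacement [12, Theorem 4]. As $w_x\le4T$, this gives $\mathbb EY^4\le3v^2+16v\le28v$, and hence $\mathbb E[Y^2(2+|Y|)]\le31v$. By Cauchy–Schwarz, $\mathbb E[Y^2/(2+|Y|)]\ge v/124$. Using $e^{-y}\ge1-y+y^2/(2+|y|)$, we obtain

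$$\mathbb Ee^{-r_\sigma/T}\ge e^{-\nu}\Big(1+\frac v{124}\Big)\ge\frac{1+f}e+\frac{Q-1}{400T}.$$

Altogether, the uncovered fraction is at least

$$\frac1e+f\Big(\frac1e-\frac14\Big)+\frac{(Q-1)/400-O(\sqrt Q)}T-\frac1B\ge\frac1e-O(1/T).\qquad■$$

*Proof of Theorem 1:* By Lemma 6(a), Lemma 11 and (4), for large $C$ an algorithm with the stated ratio for maximum coverage distinguishes satisfiable formulas from far ones. We run it on all of the at most $2^{\delta m/3}$ instances, stopping each run at its time bound. Building and solving one instance takes time $2^{2\alpha\ell}\mathrm{poly}(m)\le2^{\delta m/3}\mathrm{poly}(m)$. The total is $O(2^{\delta m})$, contradicting Gap-ETH.

For BEDC, create a server for every set and every element, and link each set to its elements. Place one user at each element server, covered by that server alone, and take $\mathcal D_T=2$. A full cover has benefit $K$. The benefit of any strategy exceeds the coverage of its set servers by at most $2B$. For large $m$ we have $2B\le K/T$, so the same gap holds. ■

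**Corollary 12.** *Assume Gap-ETH. There is a constant $C'$ such that, for $1\le\alpha\le k$ and $\varepsilon=C'(\alpha/k)\log^*(k/\alpha)$, no algorithm running in time $g(k)\,n^\alpha$ approximates k-median within $1+2/e-\varepsilon$, or k-means within $1+8/e-\varepsilon$, on general $n$-point metrics with specified candidate centers.*

*Proof:* Use the reduction of Guha and Khuller [13] with $k=B$. Sets are candidate centers and elements are clients. A set is at distance 1 from its elements and 3 from the other elements. All remaining distances are 2. An uncovered fraction $u$ gives average cost $1+2u$, or $1+8u$ for squared distances. ■

## VI. Related Work

Greedy placement and partial enumeration go back to Cornuéjols, Fisher, Nemhauser and Wolsey [2], [3]. The matching lower bound in [4] concerns value queries to general submodular functions and does not apply to explicit instances. Xia et al. [1] introduced BEDC and proved ratio $\frac{\alpha}{\alpha+1}(1-1/e)$ for $\alpha$-BEDC. Ratios above $1-1/e$ are possible for several geometric set systems [14], [15]. Fischer et al. [16] give conditionally tight running times for exact maximum coverage.

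For explicit instances, Feige [5] proved the threshold $1-1/e$. Under Gap-ETH, Cohen-Addad et al. [6] proved a lower bound of the form $B^{g(\varepsilon)}$ on the exponent. The closest work is that of Manurangsi [7], which excludes exponent $o(B)$ for each fixed $\varepsilon$. Theorem 1 determines the dependence on $\varepsilon$ up to $O(\log^*(1/\varepsilon))$, and also applies when $\varepsilon$ decreases with $B$.

Several ingredients have earlier sources. Giving players random sets of clauses follows Dinur and Manurangsi [8] and Manurangsi [7]. Elections replace Feige's partition systems, and computing shares from jointly known coins resembles pseudorandom secret sharing [17]. Adding alternating matrices to an anisotropic form is a known way to obtain invertible matrices [18], and identity (2) is standard [19]. Lemma 8 is inspired by the sampling lemma of Karger, Klein and Tarjan [20]. To our knowledge, the recursion and leak bounds of Lemmas 4 and 5, and the inequality of Lemma 10, are new.

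## VII. Conclusion

In this paper, we studied how much running time is needed to beat greedy caching on general networks. Under Gap-ETH, the exponent required for ratio $1-1/e+\varepsilon$ lies between $\Omega(\varepsilon B/\log^*(1/\varepsilon))$ and $e\varepsilon B+3$. Partial enumeration is thus optimal in the worst case, up to a constant and an iterated logarithm in the exponent. The remaining factor is the number of levels in the layered election. We have not determined whether it can be removed.
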